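# Minimax Optimality of Principal Components for Gaussian Separable Data with Arbitrary Sample Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Persistent observations can create spiked sample eigenvalues that are unrelated to the cross-section, which has cast doubt on principal component analysis (PCA) for dependent data. This paper determines what PCA still delivers. Consider a Gaussian $T\times n$ panel with separable covariance, whose temporal covariance $\Sigma$ is unknown and arbitrary apart from having rank at least $k$. Let $r\ge1$ and $r+2\le k<n$. We prove that the expected cross-sectional variance missed by the first $k$ principal components is at most
$$\frac{n-k}{n-r}\cdot\frac{k-1}{k-r-1}$$
times the variance missed by the best $r$-dimensional subspace. No estimator of a $k$-dimensional subspace has a smaller worst-case factor, however large $T$ is and even if $\Sigma$ is known to be nonsingular. PCA is therefore exactly minimax for this criterion in finite samples. For each fixed cross-sectional spectrum, it is minimax up to two additional components. For Gaussian unit root panels, we derive an arctangent law for the share of a true loading vector captured by a slowly growing number of components. A bound in probability also holds under four moments, and for nonseparable factor models whose factors are at least as persistent as their errors.

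**Keywords:** Dependent sample; minimax estimation; principal component analysis; separable covariance; spurious factor.

**JEL Classification:** C32, C38, C55.

## 1 Introduction

Many large data sets are strongly dependent across both variables and observations. Age-specific death rates, for example, move together and drift for decades, and the forecasting method of Lee and Carter [9] summarizes them by a principal component. The usual justification of PCA is that the sample covariance matrix is close to its expectation. For such data this fails, because a long record need not average anything out.

The consequences for eigenvalues are well understood. Zhang, Pan and Gao [22] found that independent unit root series produce spiked sample eigenvalues. Zhang, Gao, Pan and Yang [21] studied the separable model $Y=\Gamma X\Omega^{1/2}$, where $\Sigma=\Gamma\Gamma^*$ describes dependence among observations and $\Omega$ describes the cross-section. They gave conditions under which the leading eigenvalues reflect $\Sigma$ and not $\Omega$. Onatski and Wang [15] showed that the corresponding components of an integrated panel are cosine waves.

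Existing positive results restrict the dependence. Bai and Ng [1] difference the data, Hamilton, Ma and Xi [6] extract cyclical components, and Tian and Yao [18] whiten a long memory Toeplitz covariance. Ding and Yang [3] treat separable models with regular limiting spectra and finitely many spikes. The reconstruction bounds of Reiß and Wahl [17] and Milbradt and Wahl [12] concern independent observations. Overestimating the number of factors is known to be harmless in several settings; see Moon and Weidner [13] and, for serially independent errors, Liao, Tong, Wang and Xiu [11]. These results leave open the question raised in [21]: *what can PCA be trusted to do when nothing is known about the dependence among the observations?*

We answer this question for the Gaussian separable model. Individual components may be spurious, but their span has a guarantee that does not involve $\Sigma$. There is an explicit decreasing function $R$, determined by the eigenvalues of $\Omega$ and the loss, such that for $2\le k\le T$ and $k<n$,
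$$R(k+1)\ \le\ \text{minimax risk of a $k$-dimensional subspace}\ \le\ \text{worst-case risk of PCA}\ \le\ R(k-1).$$
The minimax risk equals the risk of the span of $k$ independent observations, whatever $T$ is. When the reconstruction error is measured relative to that of the best $r$-dimensional subspace, with $k\ge r+2$, PCA attains the minimax value exactly. No mixing, stationarity, population eigengap or asymptotic regime is needed. To our knowledge, these are the first guarantees for PCA that are uniform over temporal covariances.

The closest earlier results come from randomized linear algebra. If $\Sigma$ has rank exactly $k$, PCA returns the row space of a Gaussian sketch. For that subspace, Halko, Martinsson and Tropp [5] obtained the factor $(k-1)/(k-r-1)$, and sharp worst-case analyses are due to Witten and Candès [20] and Epperly and Webber [4]. Dereziński, Liang, Liao and Mahoney [2] derived the expression behind $R$ as an approximation, for $k$ below the effective rank of $\Omega$. These analyses concern the whole row space, whose projector has a closed form. When $\Sigma$ has higher rank, PCA selects a subspace using the data, and the selection favours large noise directions. Our main point is that this selection never breaks the bounds.

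The upper bounds come from differentiating the spectral projector along a rotation that preserves the law of the data. This device is familiar in random matrix theory (Pastur and Vasilchuk [16]) and in lower bounds for PCA (Wahl [19]). Here the sample eigenvalues enter only through ratios $(\lambda_a+\lambda_b)/(\lambda_a-\lambda_b)\ge1$. Replacing them by one removes $\Sigma$ from the problem, and a maximum principle then solves the resulting inequalities. The lower bound uses invariance under triangular matrices, as in James and Stein [8].

Section 2 gives a motivating example and Section 3 sets out the model. Section 4 contains the main theorems. Section 5 treats unit root panels and non-Gaussian factor models. Section 6 concludes, and the Appendix contains the proofs.

## 2 Motivation

Consider $n$ demeaned Gaussian random walks whose innovations have covariance $\Omega=I+\theta vv^*$, where $\|v\|=1$.

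**Scenario 1: No common factor.** If $\theta=0$, the $j$-th sample eigenvalue is asymptotically proportional to $j^{-2}$ for fixed $j$; see [21]. The first component appears to explain about 61 percent of the variance.

**Scenario 2: One true common factor.** If $\theta\to\infty$ and $\theta=o(n)$, the same result shows that the leading eigenvalues agree to first order with those of Scenario 1. The sampling error is much larger than the factor, so standard perturbation bounds say nothing about $v$. Nevertheless, Theorem 2 below shows that the expected squared distance from $v$ to the span of the first $k$ sample eigenvectors is at most $n/\{(k-2)(1+\theta)\}$. The loading vector is recovered once $k$ is large compared with $n/\theta$, and the same holds for any other temporal covariance of rank at least $k$.

The bound is useful in small panels too. Take $n=91$, the number of ages in the mortality study of [21], and suppose that one direction carries 80 percent of $\operatorname{tr}\Omega$. In the Gaussian separable model, seven components then capture on average more than 95 percent of its squared length, for every $\Sigma$ of rank at least seven.

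## 3 Separable Covariance Model with Unknown Dependence

All matrices are real, and $*$ denotes the transpose. We observe the $T\times n$ matrix
$$Y=\Gamma X\Omega^{1/2},\tag{3.1}$$
where $\Gamma$ is $T\times m$ and $X$ is $m\times n$. Let $\mu_1\ge\dots\ge\mu_T$ be the eigenvalues of $\Sigma=\Gamma\Gamma^*$. The matrix $\Omega$ has eigenvalues $\omega_1\ge\dots\ge\omega_n>0$ and orthonormal eigenvectors $V=(v_1,\dots,v_n)$. Demeaning or detrending the data only changes $\Gamma$.

Let $\lambda_1\ge\dots\ge\lambda_n$ and $\hat v_1,\dots,\hat v_n$ be the eigenvalues and eigenvectors of $S=Y^*Y$. For $k<n$, PCA returns the projector $\hat P_k=\sum_{a\le k}\hat v_a\hat v_a^*$.

**Assumption 1 (Isotropic Innovations).** $\Gamma XO$ has the same law as $\Gamma X$ for every orthogonal $n\times n$ matrix $O$.

**Assumption 2 (Well-Defined Components).** $\lambda_k>\lambda_{k+1}$ almost surely.

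We call (3.1) the *Gaussian model* when $\Gamma$ is deterministic and $X$ has i.i.d. standard normal entries. It satisfies Assumption 1. It also satisfies Assumption 2 whenever $\operatorname{rank}\Sigma\ge k$. Indeed, $S$ almost surely has rank $\min(n,\operatorname{rank}\Sigma)$, and the discriminant of its nonzero eigenvalues is a nonzero polynomial in $X$. The assumptions also allow a random $\Gamma$ of rank at least $k$ that is independent of a Gaussian $X$. This covers common stochastic volatility, heavy tails and regime switches.

For weights $w_1\ge\dots\ge w_n\ge0$, define the loss of a projector $P$ by
$$\mathcal L_w(P)=\sum_{i=1}^n w_i\,v_i^*(I-P)v_i .$$
The choice $w_i=1\{i\le r\}$ measures how much of the first $r$ population eigenvectors is missed. The choice $w=\omega$ gives the reconstruction error $\operatorname{tr}\{\Omega(I-P)\}$, whose minimum over projectors of rank $r$ is
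$$\sigma_r=\sum_{j>r}\omega_j .$$
For $0<d\le n$, define $\kappa_d\ge0$ and $R_w(d)$ by
$$\sum_{i=1}^n\frac{\omega_i}{\omega_i+\kappa_d}=d,\qquad R_w(d)=\sum_{i=1}^n w_i\frac{\kappa_d}{\omega_i+\kappa_d}.\tag{3.2}$$

## 4 Finite-Sample Properties for Leading Eigenvectors

Our first theorem bounds the risk of PCA for every spectrum.

**Theorem 1.** *Let $2\le k<n$ and let Assumptions 1 and 2 hold. For all $w_1\ge\dots\ge w_n\ge0$,*
$$\mathbb E\,\mathcal L_w(\hat P_k)\le R_w(k-1).\tag{4.1}$$
*In particular, $\mathbb E\operatorname{tr}\{\Omega(I-\hat P_k)\}\le(k-1)\kappa_{k-1}$.*

The second theorem treats each loading vector separately and compares PCA with the best $r$-dimensional subspace.

**Theorem 2.** *Let $r\ge1$, $r+2\le k<n$, and let Assumptions 1 and 2 hold. Then*
$$\mathbb E\|(I-\hat P_k)v_i\|^2\le\frac{n-k}{n-r}\cdot\frac{\sigma_r}{(k-r-1)\,\omega_i},\qquad i\le r,\tag{4.2}$$
*and*
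$$\mathbb E\operatorname{tr}\{\Omega(I-\hat P_k)\}\le\frac{n-k}{n-r}\cdot\frac{k-1}{k-r-1}\,\sigma_r .\tag{4.3}$$

**Remark 1.** For fixed $r$, the vector $v_i$ lies asymptotically in the span of the first $k$ sample eigenvectors whenever $k\omega_i/\sigma_r\to\infty$, uniformly over the dependence. For a strong factor, with $\omega_i$ of the order of $\sigma_r$, any $k\to\infty$ suffices.

We next ask whether another method can do better. Let $\rho_w(k)$ be the expected loss of the projector onto the span of $k$ independent $N(0,\Omega)$ vectors. The infima below run over all estimators $\tilde P$, possibly randomized, that take values in the orthogonal projectors of rank $k$.

**Theorem 3.** *Consider the Gaussian model with $1\le k\le T$ and $k<n$.*

*(a) For fixed $\omega$ and $w$, which may be known to the estimator,*
$$\inf_{\tilde P}\ \sup_{\Sigma\succ0,\ V}\ \mathbb E\,\mathcal L_w(\tilde P)=\rho_w(k)\ge R_w(k+1).\tag{4.4}$$

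*(b) If $1\le r\le k-2$, then*
$$\inf_{\tilde P}\ \sup_{\Sigma\succ0,\ \Omega\succ0}\ \frac{\mathbb E\operatorname{tr}\{\Omega(I-\tilde P)\}}{\sigma_r}=\frac{n-k}{n-r}\cdot\frac{k-1}{k-r-1},\tag{4.5}$$
*and $\hat P_k$ attains the infimum. If $r\ge1$ and $k\in\{r,r+1\}$, the left side is infinite.*

**Remark 2.** By (b), two extra components are necessary and sufficient for a bounded worst-case factor. By (4.1) and (4.4), PCA with $k+2$ components, when available, has worst-case risk no larger than that of any method with $k$ components, for every spectrum and every loss $\mathcal L_w$. For $k\ge3$, the argument $k-1$ in (4.1) cannot be increased uniformly in $n$. Indeed, (3.2) gives $d\kappa_d\le d\sigma_1/(d-1)$, which for $d>k-1$ and large $n$ would contradict (4.5).

**Remark 3.** A statistician who knew a nonsingular $\Sigma$ could whiten the data and obtain $T$ independent observations. By (a), without that knowledge only $k$ of them are usable in the worst case. The span of the first $k$ rows of $Y$ is thus also minimax, but its risk is $\rho_w(k)$ for every $\Sigma\succ0$. PCA gives essentially the same protection and remains consistent, under the usual conditions, when the observations are independent.

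## 5 Applications to High-Dimensional Time Series

### 5.1 Unit Root Models

Let $x_t$ be i.i.d. $N(0,I_n)$ and consider the unit root model of [21],
$$y_t=y_{t-1}+\sum_{h=0}^Lb_h\Omega^{1/2}x_{t-h},\qquad 1\le t\le T.\tag{5.1}$$
The rows of $Y$ are the demeaned observations $(y_t-\bar y)^*$.

**Assumption 3 (Serial Correlation and Growth).** The integers $r,L$ and the coefficients $b_h$ are fixed, with $\sum_hb_h\ne0$. As $n,T\to\infty$, we have $k\to\infty$, $k/T\to0$ and $k\omega_{r+1}/\sigma_r\to0$.

If the idiosyncratic eigenvalues $\omega_{r+1},\dots,\omega_n$ are bounded above and below, the last condition is $k=o(n)$.

**Theorem 4.** *In model (5.1) under Assumption 3, let $i\le r$ and suppose that $k\omega_i/\sigma_r\to x\in[0,\infty]$. Then*
$$\|\hat P_kv_i\|^2\to\frac2\pi\arctan\Big(\frac{\pi x}2\Big)\quad\text{in probability}.\tag{5.2}$$

**Remark 4.** A weak factor is thus spread over a number of components of order $\sigma_r/\omega_i$. In this setting the condition $k\omega_i/\sigma_r\to\infty$ of Remark 1 is also necessary. For large $x$ the missed share in (5.2) is about $4/(\pi^2x)$, while (4.2) gives $1/x$. In that range, a unit root is within a factor of about $\pi^2/4$ of the worst possible dependence for PCA.

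### 5.2 Non-Gaussian and Nonseparable Factor Models

The order of (4.2) does not rely on rotational invariance. Write
$$Y=F\Lambda^*+E,\tag{5.3}$$
where $F$ is $T\times r$ and the loading matrix $\Lambda$ is deterministic.

**Assumption 4 (Moments and Factor Structure).** The matrix $\Gamma$ is deterministic. The entries of $X$ are independent, with mean zero, variance one and fourth moments at most $\gamma_4$. One of the following holds.

(i) $Y$ follows (3.1), with $F=\Gamma X(v_1,\dots,v_r)$, $\Lambda=(\sqrt{\omega_1}v_1,\dots,\sqrt{\omega_r}v_r)$ and $\sigma=\sigma_r$.

(ii) $X$ is $m\times r$ and $F=\Gamma X$. The error $E$ is independent of $X$ and satisfies $\mathbb E(EE^*)\preceq\sigma\Sigma$ for some $\sigma>0$.

**Theorem 5.** *Let Assumption 4 hold, with $1\le r\le k\le\operatorname{rank}\Sigma$ and $k<n$. Put $q=k-r+1$. For every $t>0$, and however ties among the eigenvalues are broken,*
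$$\mathbb P\Big(\|(I-\hat P_k)\Lambda\|_F>t\sqrt{r\sigma/q}\Big)\le\frac{6\sqrt{\gamma_4}}t+\frac{16\gamma_4r^2}q.\tag{5.4}$$

**Remark 5.** Case (i) has the moment conditions of [21], up to scaling. Case (ii) allows each series its own dynamics and any cross-sectional dependence in the errors. For example, let the factors be demeaned random walks. Let the errors be demeaned series whose first differences are centered and stationary, with uniformly bounded spectral densities. Then $\sigma=O(n)$, for any mixture of stationary and integrated errors. For fixed $r$ and $k\to\infty$, PCA in levels gives $\|(I-\hat P_k)\Lambda\|_F^2=O_P(n/k)$.

## 6 Conclusions and Discussion

In the Gaussian separable model, dependence among the observations can dominate the leading sample eigenvalues. The span of the leading eigenvectors nevertheless obeys bounds that are free of the dependence, and these bounds make PCA exactly minimax for the relative reconstruction error. The practical advice is to retain more components than factors and to use their span. Our results do not justify interpreting the components one by one, or counting factors from the eigenvalues.

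Two questions remain open. We have not proved that $\mathbb E\mathcal L_w(\hat P_k)\le\rho_w(k)$ for each fixed spectrum, which would close the gap of two components between (4.1) and (4.4). We also do not know the sharp constants for non-Gaussian innovations.

## Appendix: Proofs of Theoretical Results

### Proof of Theorem 1

We work in the basis $v_1,\dots,v_n$, so that $\Omega$ is diagonal. Then $S=\Omega^{1/2}A\Omega^{1/2}$, where the law of $A=X^*\Gamma^*\Gamma X$ is invariant under orthogonal conjugation.

In proving Theorems 1 and 2, we may assume that the $\omega_i$ are distinct and that $A$ has a density. To see this, replace $\omega_i$ by $\omega_i+\varepsilon(n-i)$ and $A$ by $A+\varepsilon G^*G$, where $G$ is an independent $n\times n$ standard Gaussian matrix. By Assumption 2, the perturbed projector converges almost surely to $\hat P_k$ as $\varepsilon\to0$. The bounds pass to the limit by dominated convergence.

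Write $P=\hat P_k$ and $p_i=\mathbb EP_{ii}$.

**Lemma 1.** *For $i<j$, we have $p_i\ge p_j$ and*
$$\omega_ip_j-\omega_jp_i\le(\omega_i-\omega_j)\,\mathbb E\big(P_{ii}P_{jj}+P_{ij}^2\big).\tag{A.1}$$

*Proof.* Let $N=e_ie_j^*-e_je_i^*$ and $J=e_ie_j^*+e_je_i^*$, where $e_i$ are the coordinate vectors. The path
$$S(t)=\Omega^{1/2}e^{tN}Ae^{-tN}\Omega^{1/2}$$
has period $2\pi$, and each $S(t)$ has the law of $S$.

The symmetric matrices with a repeated eigenvalue form an algebraic set $\mathcal N$ of codimension two. The matrices $A$ for which the path meets $\mathcal N$ form a smooth image of $\mathcal N\times[0,2\pi]$, and hence a null set. So the projector $P(t)$ onto the first $k$ eigenvectors of $S(t)$ is almost surely smooth in $t$.

We have $\Omega^{1/2}N\Omega^{-1/2}=cN+sJ$, where
$$c=\frac{\omega_i+\omega_j}{2\sqrt{\omega_i\omega_j}},\qquad s=\frac{\omega_i-\omega_j}{2\sqrt{\omega_i\omega_j}}>0.$$
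Suppressing $t$, we get $\dot S=c(NS-SN)+s(JS+SJ)$. The first-order perturbation formula for a spectral projector gives
$$\dot P=c(NP-PN)+s\sum_{a\le k<b}\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}\,(\hat v_a^*J\hat v_b)\,(\hat v_a\hat v_b^*+\hat v_b\hat v_a^*).$$
The $(i,j)$ entry of $\hat v_a\hat v_b^*+\hat v_b\hat v_a^*$ equals $\hat v_a^*J\hat v_b$. Since $\lambda_a>\lambda_b\ge0$, it follows that
$$\dot P_{ij}\ge c(P_{jj}-P_{ii})+s\sum_{a\le k<b}(\hat v_a^*J\hat v_b)^2 .$$
The last sum equals
$$\operatorname{tr}\{PJ(I-P)J\}=P_{ii}+P_{jj}-2P_{ii}P_{jj}-2P_{ij}^2 .$$
The integral of $\dot P_{ij}$ over a period is zero. Integrating and then taking expectations, we obtain
$$(\omega_i+\omega_j)(p_i-p_j)\ge(\omega_i-\omega_j)\big\{p_i+p_j-2\,\mathbb E(P_{ii}P_{jj}+P_{ij}^2)\big\}\ge0 .$$
This gives $p_i\ge p_j$, and the first inequality rearranges to (A.1). $\square$

Now put
$$\pi_i=\frac{\omega_i}{\omega_i+\kappa_{k-1}},\qquad\delta_i=p_i-\pi_i,\qquad D_l=\sum_{i\le l}\delta_i .$$
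Then $D_0=0$ and $D_n=1$. With $w_{n+1}=0$,
$$R_w(k-1)-\mathbb E\mathcal L_w(P)=\sum_{l=1}^n(w_l-w_{l+1})D_l .$$
It therefore suffices to show that every $D_l$ is nonnegative. Suppose instead that $D_r=\min_lD_l<0$, so that $1\le r<n$.

Consider the linear form
$$\mathcal F(x)=\sum_{i\le r<j}\frac{\omega_ix_j-\omega_jx_i}{\omega_i-\omega_j}=\sum_{j>r}\beta_jx_j-\sum_{i\le r}\alpha_ix_i,$$
where
$$\alpha_i=\sum_{j>r}\frac{\omega_j}{\omega_i-\omega_j},\qquad\beta_j=\sum_{i\le r}\frac{\omega_i}{\omega_i-\omega_j}.$$
These coefficients satisfy $0<\alpha_1\le\dots\le\alpha_r$ and $\beta_{r+1}\ge\dots\ge\beta_n\ge r$. Let $Z=\sum_{i\le r}P_{ii}$, $\tau=\mathbb EZ$ and $\tau_0=\sum_{i\le r}\pi_i$, so that $D_r=\tau-\tau_0$. We evaluate $\mathcal F$ at $p$, $\pi$ and $\delta$.

First, $\sum_{i\le r<j}P_{ii}P_{jj}=Z(k-Z)$, and $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})\le1-P_{ii}$. By (A.1) and Jensen's inequality,
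$$\mathcal F(p)\le\mathbb E\{Z(k-Z)+r-Z\}\le\tau(k-1-\tau)+r.\tag{A.2}$$

Second, $\omega_i\pi_j-\omega_j\pi_i=(\omega_i-\omega_j)\pi_i\pi_j$. Hence
$$\mathcal F(\pi)=\tau_0(k-1-\tau_0).\tag{A.3}$$

Third, the minimality of $D_r$ gives $\sum_{l<i\le r}\delta_i\le0$ for $0\le l<r$, and $\sum_{r<j\le l}\delta_j\ge0$ for $l>r$. Summation by parts yields $\sum_{i\le r}\alpha_i\delta_i\le0$ and $\sum_{j>r}(\beta_j-r)\delta_j\ge0$. Therefore
$$\mathcal F(\delta)\ge r(1-D_r).\tag{A.4}$$

Since $\mathcal F(\delta)=\mathcal F(p)-\mathcal F(\pi)$, relations (A.2)–(A.4) imply
$$0\le D_r\{(k-1-\tau_0)+(r-\tau)\}.$$
But $\tau_0<k-1$ and $\tau\le r$, so the right side is negative. This contradiction proves (4.1). The last assertion of the theorem follows from $R_\omega(d)=d\kappa_d$. $\square$

### Proof of Theorem 2

For $i\le r<j$, inequality (A.1) can be rewritten as the first inequality in
$$\omega_i\,\mathbb E\{P_{jj}(1-P_{ii})-P_{ij}^2\}\le\omega_j\,\mathbb E\{P_{ii}(1-P_{jj})-P_{ij}^2\}\le\omega_j(1-p_j).$$
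Sum over $j>r$, using $\sum_{j>r}P_{jj}\ge k-r$ and $\sum_{j>r}P_{ij}^2\le1-P_{ii}$. This gives
$$(k-r-1)\,\omega_i(1-p_i)\le\sum_{j>r}\omega_j(1-p_j).\tag{A.5}$$
By Lemma 1, $1-p_j$ is nondecreasing in $j$, and $\sum_j(1-p_j)=n-k$. Chebyshev's sum inequality therefore gives
$$\sum_{j>r}\omega_j(1-p_j)\le\frac{n-k}{n-r}\,\sigma_r.\tag{A.6}$$
Together, (A.5) and (A.6) prove (4.2). They also bound $\sum_{i\le n}\omega_i(1-p_i)$ by $1+r/(k-r-1)$ times the right side of (A.6), which is (4.3). $\square$

### Proof of Theorem 3

We need two lemmas about independent observations. Let $o_1,\dots,o_n$ be the Gram–Schmidt basis of $n$ independent $N(0,\operatorname{diag}\omega)$ vectors, and put $\Delta_a=\mathbb E\{o_a^*\operatorname{diag}(w)o_a\}$. Then
$$\rho_w(k)=\sum_iw_i-\sum_{a\le k}\Delta_a .$$

**Lemma 2.** $\Delta_1\ge\Delta_2\ge\dots\ge\Delta_n$.

*Proof.* By linearity and continuity, assume that $w_i=1\{i\le r\}$ and that the $\omega_i$ are distinct. Let $\Omega_\varepsilon=\operatorname{diag}(e^{\varepsilon w_i}\omega_i)$ and
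$$\Phi_a(\varepsilon)=\mathbb E\log\det(U_a^*\Omega_\varepsilon U_a),\qquad\Phi_0=0,$$
where $U_a$ is an orthonormal basis of a uniformly random $a$-dimensional subspace. The span of $o_1,\dots,o_a$ has the law of the range of $\Omega_0^{1/2}U_a$. Differentiating gives $\Phi_a'(0)=\Delta_1+\dots+\Delta_a$. It thus suffices to show that $\Theta_a=2\Phi_a-\Phi_{a-1}-\Phi_{a+1}$ satisfies
$$\Theta_a(\varepsilon)\ge\Theta_a(0),\qquad\varepsilon>0,\quad 1\le a<n.\tag{A.7}$$

We use the following result of Norris, Rogers and Williams [14]. Let $B_t$ be an $n\times n$ matrix of independent Brownian motions, and let $G_t$ solve the Stratonovich equation $\partial G=(\partial B)G$ with $G_0=I$. If $M\succ0$ has distinct eigenvalues, then the eigenvalues $e^{2x_1}>\dots>e^{2x_n}$ of $G_tMG_t^*$ never collide, and
$$dx_a=d\beta_a+\frac12\sum_{b\ne a}\coth(x_a-x_b)\,dt,\qquad\frac{x_a(t)}t\to\frac{n+1-2a}2\ \text{ a.s.},\tag{A.8}$$
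where the $\beta_a$ are independent Brownian motions.

We compare gaps in the standard way for such diffusions. The drift of $g_a=x_a-x_{a+1}$ is
$$\coth g_a+\frac12\sum_{b\ne a,a+1}\{\coth(g_a+s_b)-\coth s_b\},$$
where $s_b=x_b-x_a$ for $b<a$ and $s_b=x_{a+1}-x_b$ for $b>a+1$. Each $s_b$ is a sum of gaps other than $g_a$. Since $\coth$ is convex on $(0,\infty)$, the drift of $g_a$ is nondecreasing in every other gap.

Let $g^\varepsilon$ be the gap process for $M=\Omega_\varepsilon$, so that $g^\varepsilon(0)\ge g^0(0)$ coordinatewise. The drift in (A.8) is locally Lipschitz, so both systems can be driven by the same $\beta$. Then $g^\varepsilon-g^0$ solves a linear ordinary differential equation whose coefficient matrix is continuous in time and has nonnegative off-diagonal entries. It therefore stays nonnegative. Consequently
$$\mathbb Eg_a^\varepsilon(t)\ge\mathbb Eg_a^0(t).\tag{A.9}$$
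These expectations are finite because $G_t$ and $G_t^{-1}$ solve linear stochastic equations and have finite second moments.

Finally, $A_t=G_t^*G_t$ is orthogonally invariant in law. Its log-eigenvalues differ from those of $G_tMG_t^*$ by bounded amounts, so by (A.8) its consecutive eigenvalue ratios diverge. Let $U_a(t)$ hold its first $a$ eigenvectors, and let $u$ be their exterior product. Then $\wedge^aA_t/\|\wedge^aA_t\|-uu^*\to0$ almost surely. Hence
$$\frac{\|\wedge^a(M^{1/2}A_tM^{1/2})\|}{\|\wedge^aA_t\|}-\det\{U_a(t)^*MU_a(t)\}\to0,$$
and both terms lie between $\lambda_{\min}(M)^a$ and $\lambda_{\max}(M)^a$. The numerator equals $\exp\{2(x_1+\dots+x_a)\}$. Taking logarithms, expectations and second differences in $a$, we obtain
$$2\,\mathbb Eg_a^\varepsilon(t)-2\,\mathbb Eg_a^0(t)\to\Theta_a(\varepsilon)-\Theta_a(0).$$
With (A.9), this proves (A.7). $\square$

**Lemma 3.** $\rho_w(k)\ge R_w(k+1)$.

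*Proof.* Since $R_w(n)=0$, assume $k+1<n$. For $l<n$, let $p_i^{(l)}$ be the expected $i$-th diagonal entry of the projector onto the span of $l$ independent observations. With $z_j$ i.i.d. $N(0,I_l)$ and $\phi(x)=x/(1+x)$, the Sherman–Morrison formula gives
$$p_i^{(l)}=\mathbb E\,\phi(\omega_i\gamma_i^{(l)}),\qquad\gamma_i^{(l)}=z_i^*\Big(\sum_{j\ne i}\omega_jz_jz_j^*\Big)^{-1}z_i .$$
Now take $z_0,\dots,z_n$ i.i.d. $N(0,I_{k+1})$, and define
$$\gamma=z_0^*\Big(\sum_{j=1}^n\omega_jz_jz_j^*\Big)^{-1}z_0=\max_x\Big\{2z_0^*x-\sum_{j=1}^n\omega_j(z_j^*x)^2\Big\},\qquad f(y)=\mathbb E\,\phi(y\gamma).$$
Restricting the maximum to $x\perp z_i$ gives a smaller variable with the law of $\gamma_i^{(k)}$. Deleting the $i$-th term gives a larger variable with the law of $\gamma_i^{(k+1)}$. Thus
$$p_i^{(k)}\le f(\omega_i)\le p_i^{(k+1)},\qquad\sum_if(\omega_i)\le k+1 .$$

With $\kappa=\kappa_{k+1}$,
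$$f(y)-\frac y{y+\kappa}=\frac y{(y+\kappa)^2}\ \mathbb E\,\frac{(\kappa\gamma-1)(y+\kappa)}{1+y\gamma}.$$
The last integrand has $y$-derivative $-(\kappa\gamma-1)^2/(1+y\gamma)^2\le0$. Hence the sequence $f(\omega_i)-\omega_i/(\omega_i+\kappa)$ is first nonpositive and then nonnegative as $i$ increases. Its total is at most zero, so all its partial sums are at most zero. It follows that
$$\sum_{i\le l}p_i^{(k)}\le\sum_{i\le l}\frac{\omega_i}{\omega_i+\kappa},\qquad l=1,\dots,n.$$
Summation by parts against $w$ completes the proof. $\square$

*Proof of part (a).* For $\Sigma\succ0$, the first $k$ rows of $Y$ are an invertible linear transformation of $k$ independent $N(0,\Omega)$ vectors. Their span has risk $\rho_w(k)$. In view of Lemma 3, it remains to show that every estimator has maximal risk at least $\rho_w(k)$. We may assume $T\ge n$, since an estimator can ignore additional rows.

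The loss is affine in $P$. We may therefore allow estimators with values in
$$\mathcal C=\{P:0\preceq P\preceq I,\ \operatorname{tr}P=k\},$$
which also accounts for randomization. Fix an estimator with maximal risk $\bar\rho$. Let $\mathcal D$ be the set of $\mathcal C$-valued estimators, modulo Lebesgue null sets, with maximal risk at most $\bar\rho$. Since $Y$ has a density under each parameter, $\mathcal D$ is a nonempty, convex, weak-star compact subset of $L^\infty$.

The group of lower triangular matrices $\mathsf L$ with positive diagonal acts by $Y\mapsto\mathsf LY$. This replaces $\Sigma$ by $\mathsf L\Sigma\mathsf L^*$ and leaves the loss unchanged. The group therefore acts on $\mathcal D$ by continuous affine maps. It is solvable, so the Markov–Kakutani theorem, applied along its derived series, gives a fixed point. This is the Hunt–Stein argument. An almost invariant measurable function under such a group agrees almost everywhere with an invariant one [10, Theorem 6.5.1], so $\mathcal D$ contains an invariant estimator.

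Almost every $Y$ can be written as $\mathsf L\binom{O^*}{0}$, where the columns of the orthogonal matrix $O$ are the Gram–Schmidt basis of the first $n$ observations. The invariant estimator is thus a function $\Psi(O)$.

Take $\Sigma=I$ and average over a Haar distributed $V$. Then $O=VO_0$ with $O_0=(o_1,\dots,o_n)$, and $O$ is independent of $O_0$. Put $\bar P=\mathbb E\{O^*\Psi(O)O\}\in\mathcal C$. The average risk is
$$\sum_iw_i-\mathbb E\operatorname{tr}\{\operatorname{diag}(w)\,O_0\bar PO_0^*\}=\sum_iw_i-\sum_a\bar P_{aa}\Delta_a .$$
The off-diagonal terms vanish because changing the sign of one observation changes the sign of only one $o_a$. Since $0\le\bar P_{aa}\le1$ and $\sum_a\bar P_{aa}=k$, Lemma 2 shows that this average is at least $\rho_w(k)$. Hence $\bar\rho\ge\rho_w(k)$.

*Proof of part (b).* Theorem 2 gives the upper bound. For the lower bound, apply (a) with
$$w=\omega=(\theta,\dots,\theta,1,\dots,1),$$
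where $\theta>1$ occurs $r$ times. Then $\sigma_r=n-r$.

The orthogonal complement of the span of $k$ independent observations has the law of the range of $\Omega^{-1/2}G$, where $G$ is $n\times(n-k)$ standard Gaussian. Let $G_1$ contain the first $r$ rows of $G$ and $G_2$ the others. Then
$$\rho_\omega(k)=\mathbb E\operatorname{tr}\{(\theta^{-1}G_1^*G_1+G_2^*G_2)^{-1}(G_1^*G_1+G_2^*G_2)\}.$$
As $\theta\to\infty$, this increases to $n-k+r\,\mathbb E\operatorname{tr}(G_2^*G_2)^{-1}$. The inverse Wishart expectation is $(n-k)/(k-r-1)$ if $k\ge r+2$, and it is infinite if $k\in\{r,r+1\}$. Dividing by $n-r$ proves (b). $\square$

### Proof of Theorem 4

*Step 1: The temporal spectrum.* Let $H$ be the centering matrix and $C$ the lower triangular matrix of ones. Put $\bar b=\sum_hb_h$ and $\tilde b_h=\sum_{j>h}b_j$. The Beveridge–Nelson identity is
$$\sum_{s=1}^t\sum_hb_hx_{s-h}=\bar b\sum_{s=1}^tx_s-\sum_h\tilde b_hx_{t-h}+\sum_h\tilde b_hx_{-h}.$$
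Demeaning removes the last term. Hence $\Gamma$ differs from $\bar b\,(0,HC)$ by a matrix of norm at most $\sum_hh|b_h|$. The nonzero singular values of $HC$ are $1/\{2\sin(\pi t/2T)\}$ for $t<T$ [21, Lemma 3]. Thus, uniformly in $t<T$,
$$\sqrt{\mu_t}=\frac{|\bar b|}{2\sin(\pi t/2T)}+O(1),$$
and $\mu_T=0$. In particular $\mu_k>0$ eventually, so the case $x=\infty$ follows from (4.2). Assume from now on that $x<\infty$.

Since $k=o(T)$, we have $\mu_t/\mu_k=O(k^2/t^2)$ uniformly in $t$, and $\mu_t/\mu_k\to u^{-2}$ whenever $t/k\to u\in(0,\infty)$. Fix $s>0$ and let $D=\Sigma(\Sigma+s\mu_kI)^{-1}$. By dominated convergence,
$$\frac{\operatorname{tr}D}k\to\int_0^\infty\frac{du}{1+su^2}=\frac\pi{2\sqrt s}.\tag{A.10}$$

*Step 2: The idiosyncratic part.* Write $Yv_j=\sqrt{\omega_j}\,\Sigma^{1/2}z_j$, with $z_j$ i.i.d. $N(0,I_T)$. Let
$$K_0=\sum_{j>r}Yv_jv_j^*Y^*,\qquad\lambda=s\sigma_r\mu_k,\qquad M=\sigma_r\Sigma+\lambda I,\qquad W=\operatorname{diag}(\omega_j/\sigma_r)_{j>r}.$$
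With $G=(z_j)_{j>r}$, put
$$\varepsilon=\|M^{-1/2}(K_0+\lambda I)M^{-1/2}-I\|=\|D^{1/2}(GWG^*-I)D^{1/2}\|.$$
Let $G'$ be an independent copy of $G$. Jensen's inequality, followed by the change of variables $(G\pm G')/\sqrt2$, gives
$$\mathbb E\varepsilon\le2\,\mathbb E\|D^{1/2}GWG'^*D^{1/2}\|.$$
For fixed matrices $A_1,A_2$, we have $\mathbb E\|A_1GA_2\|\le\|A_1\|\|A_2\|_F+\|A_1\|_F\|A_2\|$ [5, Proposition 10.1]. Apply this twice, using $\|D\|\le1$ and $\|W\|_F^2\le\|W\|$. The result is
$$\mathbb E\varepsilon\le4\sqrt{\|W\|\operatorname{tr}D}+2\|W\|\operatorname{tr}D,$$
which tends to zero by (A.10) and Assumption 3. Hence
$$(1-\varepsilon)M\preceq K_0+\lambda I\preceq(1+\varepsilon)M,\qquad\varepsilon=o_P(1).\tag{A.11}$$
By interlacing, $\lambda_k(K_0)\le\lambda_k\le\lambda_{k-r}(K_0)$. Taking $s=1$ in (A.11), we get
$$\lambda_k/(\sigma_r\mu_k)\to1\quad\text{in probability}.\tag{A.12}$$

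*Step 3: The loading vector.* Let $B=\sigma_r\Sigma^{1/2}(YY^*-Yv_iv_i^*Y^*+\lambda I)^{-1}\Sigma^{1/2}$, which is independent of $z_i$. The Sherman–Morrison formula gives
$$\lambda v_i^*(S+\lambda I)^{-1}v_i=\{1+(\omega_i/\sigma_r)\,z_i^*Bz_i\}^{-1}.$$
We have $0\preceq B\preceq\sigma_r\Sigma^{1/2}(K_0+\lambda I)^{-1}\Sigma^{1/2}$, and the two matrices differ by rank at most $r$. By (A.11), $\|B\|=O_P(1)$ and $\operatorname{tr}B=\operatorname{tr}D+o_P(k)$. The conditional variance of $z_i^*Bz_i$ is $O_P(k)$, so $z_i^*Bz_i/k\to\pi/(2\sqrt s)$ in probability.

Let $\nu$ be the probability measure with mass $(\hat v_a^*v_i)^2$ at $\lambda_a/(\sigma_r\mu_k)$, for $a=1,\dots,n$. Put $c=\pi x/2$ and let $\zeta$ be a standard Cauchy variable. We have shown that, for every $s>0$,
$$\int\frac s{y+s}\,\nu(dy)\to\frac1{1+c/\sqrt s}=\mathbb E\,\frac s{c^2\zeta^2+s}\quad\text{in probability}.$$
Thus $\nu$ converges weakly in probability to the law of $c^2\zeta^2$, which has no atom at one. By (A.12),
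$$\|\hat P_kv_i\|^2\to\mathbb P(c|\zeta|\ge1)=\frac2\pi\arctan c.\qquad\square$$

### Proof of Theorem 5

In both cases of Assumption 4, $\mathbb E(EE^*)\preceq\sigma\Sigma$. Since $q\le\operatorname{rank}\Sigma$, the equation
$$\sum_t\min(1,\mu_t/\eta)=q$$
has a largest solution $\eta>0$. Let $l$ be the number of eigenvalues $\mu_t>\eta$. Then $l<q$ and $\sum_{t>l}\mu_t=(q-l)\eta$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with indices $t>l$. The matrix $Y-\Pi E$ has rank at most $r+l$. Weyl's inequality therefore gives $\lambda_{k+1}\le\|\Pi E\|_F^2/(q-l)$, and so
$$\mathbb E\lambda_{k+1}\le\sigma\eta.\tag{A.13}$$

Define
$$B=(\Sigma+\eta I)^{-1}F,\qquad M=F^*B,\qquad D=\Gamma^*(\Sigma+\eta I)^{-1}\Gamma,\qquad d=\operatorname{tr}D.$$
Then $\operatorname{tr}D^2\le d$ and $d\ge q/2$. Because $Y^*B=\Lambda M+E^*B$ and $\|(I-\hat P_k)Y^*\|^2=\lambda_{k+1}$,
$$\|(I-\hat P_k)\Lambda M\|_F\le\sqrt{\lambda_{k+1}}\,\|B\|_F+\|E^*B\|_F=:\xi.\tag{A.14}$$

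For a symmetric matrix $A$, the corresponding quadratic form in the entries of $X$ has variance at most $2\gamma_4\|A\|_F^2$. Hence, for unit vectors $u$ and $v$, the variable $u^*X^*DXv$ has mean $d\,u^*v$ and variance at most $2\gamma_4d$. If $u\perp v$, the variance is at most $\gamma_4d$. It follows that $\mathbb E\|M-dI\|_F^2\le2\gamma_4r^2d$, and therefore
$$\mathbb P\{\lambda_{\min}(M)<d/2\}\le16\gamma_4r^2/q.\tag{A.15}$$

Next, $\mathbb E\|B\|_F^2=r\sum_t\mu_t/(\mu_t+\eta)^2\le rd/\eta$. In case (i),
$$\mathbb E\|E^*B\|_F^2=\sum_{i\le r<j}\omega_j\,\mathbb E(v_j^*X^*DXv_i)^2\le\gamma_4\sigma rd.$$
In case (ii), independence bounds the same expectation by $\sigma r\operatorname{tr}D^2\le\gamma_4\sigma rd$. With (A.13) and the Cauchy–Schwarz inequality, these bounds give $\mathbb E\xi\le2\sqrt{\gamma_4\sigma rd}$.

Outside the event in (A.15), inequality (A.14) yields $\|(I-\hat P_k)\Lambda\|_F\le2\xi/d$. Finally,
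$$\mathbb E(2\xi/d)\le4\sqrt{2\gamma_4r\sigma/q}\le6\sqrt{\gamma_4r\sigma/q},$$
and Markov's inequality proves (5.4). $\square$

## References

[1] BAI, J. and NG, S. (2004). A PANIC attack on unit roots and cointegration. *Econometrica* **72**, 1127–1177.

[2] DEREZIŃSKI, M., LIANG, F., LIAO, Z. and MAHONEY, M. W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

[3] DING, X. and YANG, F. (2021). Spiked separable covariance matrices and principal components. *Ann. Statist.* **49**, 1113–1138.

[4] EPPERLY, E. N. and WEBBER, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

[5] HALKO, N., MARTINSSON, P. G. and TROPP, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* **53**, 217–288.

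[6] HAMILTON, J. D., MA, X. and XI, J. (2026). Principal component analysis for a mix of stationary and nonstationary variables. arXiv:2608.23732.

[7] HOFF, P. D. (2016). Limitations on detecting row covariance in the presence of column covariance. *J. Multivariate Anal.* **152**, 249–258. (Related invariance limits for testing in the matrix normal model.)

[8] JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1**, 361–379.

[9] LEE, R. D. and CARTER, L. R. (1992). Modeling and forecasting U.S. mortality. *J. Amer. Statist. Assoc.* **87**, 659–671.

[10] LEHMANN, E. L. and ROMANO, J. P. (2005). *Testing Statistical Hypotheses*, 3rd Edition. Springer, New York.

[11] LIAO, Y., TONG, X., WANG, W. and XIU, D. (2026). Fixed-order PCA: theory for overestimated factor models. arXiv:2605.18448.

[12] MILBRADT, C. and WAHL, M. (2019). High-probability bounds for the reconstruction error of PCA. arXiv:1909.10787.

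[13] MOON, H. R. and WEIDNER, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* **83**, 1543–1579.

[14] NORRIS, J. R., ROGERS, L. C. G. and WILLIAMS, D. (1986). Brownian motions of ellipsoids. *Trans. Amer. Math. Soc.* **294**, 757–765.

[15] ONATSKI, A. and WANG, C. (2021). Spurious factor analysis. *Econometrica* **89**, 591–614.

[16] PASTUR, L. and VASILCHUK, V. (2000). On the law of addition of random matrices. *Comm. Math. Phys.* **214**, 249–286.

[17] REISS, M. and WAHL, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* **48**, 1098–1123.

[18] TIAN, P. and YAO, J. (2020). Ratio-consistent estimation for long range dependent Toeplitz covariance with application to matrix data whitening. arXiv:2006.02070.

[19] WAHL, M. (2020). Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.

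[20] WITTEN, R. and CANDÈS, E. (2015). Randomized algorithms for low-rank matrix factorizations: sharp performance bounds. *Algorithmica* **72**, 264–281.

[21] ZHANG, B., GAO, J., PAN, G. M. and YANG, Y. R. (2019). Spiked eigenvalues of high-dimensional separable sample covariance matrices. Working Paper 31/19, Department of Econometrics and Business Statistics, Monash University.

[22] ZHANG, B., PAN, G. M. and GAO, J. (2018). CLT for largest eigenvalues and unit root testing for high-dimensional nonstationary time series. *Ann. Statist.* **46**, 2186–2215.
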